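# Sharp Size Thresholds for Estimating Subgraph Densities in Noisy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of a fixed subgraph can be estimated accurately from a network observed with independent edge errors. We ask how fast the subgraph may grow with the number $p$ of vertices when nothing is assumed about the true network. The unbiased method-of-moments estimator can fail already for subgraphs on $O(\log p)$ vertices. We show that, nevertheless, the average of every bounded statistic of $k$ vertex pairs can be estimated consistently if $k=o(\sqrt p/\log p)$, and that this is false if $k\ge C\sqrt p\,(\log p)^{3/2}$. One noisy network suffices when the error rates are known. Three suffice when they are unknown and the edge density is bounded away from 0 and 1. In contrast, any procedure that first denoises the network and then computes statistics of $v$-vertex subgraphs breaks down at $v=\log_2p$, and spectral denoising attains this threshold up to $O(\log\log p)$.

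## 1 Introduction

Many summaries of a network are averages over randomly placed groups of vertices. Edge and triangle densities use groups of two and three. Other summaries need much larger groups. Examples are the chance that a random set of genes induces a connected subnetwork, the chance that a person knows nobody on a random panel, and the acceptance probability of a sampling algorithm. Measurement error weighs more heavily as the group grows. If each vertex pair is misrecorded with a fixed probability, then every group of more than a constant multiple of $\log p$ vertices is likely to contain an error.

Existing corrections for such errors concern small subgraphs. Balachandran, Kolaczyk and Viles (2017) described how noise propagates to subgraph counts. Denoising the network before summarizing it was studied by Balachandran, Airoldi and Kolaczyk (2013); see also Chatterjee (2015). In local differential privacy the same noise is added deliberately, and error bounds are available for triangles (Eden et al., 2023) and for other subgraphs of fixed size (Suppakitpaisarn et al., 2025). Interactive private protocols, such as those of Chen and Peng (2026), choose new measurements in the light of earlier ones, which is not possible here.

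Our starting point is the work of Chang, Kolaczyk and Yao (2022). They treat the true network as an arbitrary fixed graph and estimate the density of any prescribed configuration of $k$ vertex pairs, with error $O_P(p^{-1})$ for fixed $k$. MacDonald and Kolaczyk (2026) extend this theory to dynamic networks, again for subgraphs of fixed order. We ask how large $k$ can be.

There are reasons to expect a polylogarithmic answer. The variance of the moment estimator can diverge when $k$ is of order $(\log p)^2$. In the related problem of population recovery, one observes independent noisy draws from a distribution on $k$ bits. Estimating the probability of a single string to a small constant accuracy then takes $\exp\{\Theta(k^{1/3})\}$ draws (Polyanskiy, Suresh and Wu, 2017).

Our main result is that the threshold is $k=\sqrt p$, up to logarithmic factors. The table summarizes what we prove for fixed positive error rates.

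| Target | Always possible if | Impossible in general if |
|---|---|---|
| A statistic of $k$ pairs | $k=o(\sqrt p/\log p)$ | $k\ge C\sqrt p\,(\log p)^{3/2}$ |
| The same, with the pairs forming a graph of bounded degree | $k=o\{p/(\log p)^2\}$ | $k\ge cp$ |
| A statistic of induced $v$-vertex subgraphs | $v=o\{p^{1/3}/(\log p)^{2/3}\}$ | $v\ge c\sqrt p$ |
| All such statistics, from one denoised network | $v\le\log_2p-5\log_2\log p$ | $v-\log_2p\to\infty$ |

The third row leaves a polynomial gap, which we have not closed.

The main upper bound rests on a statement about posterior distributions. Under any prior on the network, and after a suitable amount of extra noise, the true values of the sampled pairs are nearly independent given the data. This remains so if the estimand is also revealed. The argument descends from the pinning lemmas of Montanari (2008) and Raghavendra and Tan (2012), and from the localization arguments of Eldan (2020) and El Alaoui and Montanari (2022). Those methods control correlations on average. Reaching $\sqrt p$ also requires relative control of pairs whose values are almost known. We obtain it by revealing pairs in order of increasing posterior uncertainty.

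Section 2 states the problem. Section 3 gives the lower bounds, and Section 4 treats estimation with known and unknown error rates, followed by joint estimation. Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Notation, assumptions, and problem statement

### 2.1 Noisy networks

Let $\mathcal E$ be the set of the $N=p(p-1)/2$ unordered pairs from $[p]=\{1,\dots,p\}$. The true network is a fixed vector $A\in\{0,1\}^{\mathcal E}$, which we also regard as a symmetric matrix with zero diagonal. The observed network is $Y$.

**Assumption 1.** The variables $Y_e$, $e\in\mathcal E$, are independent. Moreover, $\mathbb P(Y_e=1)=\alpha$ if $A_e=0$ and $\mathbb P(Y_e=0)=\beta$ if $A_e=1$, where $\alpha,\beta\ge0$ and $\kappa=1-\alpha-\beta>0$.

Replicates are independent copies of $Y$ with the same $A$. The error rates are known except in Section 4.2. The letter $C$ without subscripts denotes an absolute constant in the numbered results and their proofs, and its value may change between lines.

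### 2.2 Subgraph density

A *pattern* is a graph $H$ on $[v]$, $v\le p$, with $k\ge1$ edges and no isolated vertices. Its edges list the pairs to be inspected. Let $\sigma:[v]\to[p]$ be a uniformly random injection, and write
$$A[\sigma]=(A_{\sigma(f)})_{f\in E(H)}\in\{0,1\}^k .$$
For $\varphi:\{0,1\}^k\to[0,1]$, the estimand is
$$C_{H,\varphi}(A)=\mathbb E_\sigma\,\varphi(A[\sigma]).$$

When $\varphi$ is the indicator of one string $(\tau_1,\dots,\tau_k)$, this is a subgraph density in the sense of Chang, Kolaczyk and Yao (2022). For large $k$ most individual strings have negligible density, so we allow arbitrary families and weights. In particular, $H=K_v$ covers the proportion of induced $v$-vertex subgraphs having any given property.

We measure the difficulty of a pattern by
$$R(H)=\sup_\varphi\ \inf_{\widehat C}\ \max_A\ \mathbb E\,|\widehat C(Y)-C_{H,\varphi}(A)| .$$
Both $H$ and $\varphi$ may depend on $p$. If $d_1,\dots,d_v$ are the degrees of $H$, put
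$$D(H)=\sum_{i=1}^v d_i^2=\sum_{\{i,j\}\in E(H)}(d_i+d_j)\le k(k+1). \tag{1}$$

## 3 Difficulty of estimating the densities of large subgraphs

### 3.1 Unbiased estimation

Let $\widetilde Y_e=(Y_e-\alpha)/\kappa$. The moment estimator $\widetilde C$ substitutes $\widetilde Y$ for $A$ in the multilinear polynomial $C_{H,\varphi}$. It is the only unbiased estimator based on $Y$, because the noise acts as a tensor power of an invertible $2\times2$ matrix.

Take the density of $v$-cliques and let $A$ be complete, so that the estimand is 1. Keeping only the diagonal terms in the second moment gives
$$\mathbb E\widetilde C^2\ge\binom pv^{-1}\Big\{1+\frac{\beta(1-\beta)}{\kappa^2}\Big\}^{v(v-1)/2}.$$
For fixed $\beta>0$, this diverges once $v$ exceeds a constant multiple of $\log p$. If also $\alpha=0$, then $\mathbb P(\widetilde C\ne0)\le p^v(1-\beta)^{v(v-1)/2}$. For such $v$ the estimator therefore converges to 0, although the estimand is 1.

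### 3.2 Limits for all estimators

The obstacles that affect every estimator appear much later. For $\alpha>0$ and an integer $r\ge1$, let
$$\omega=\Big\{1+\frac{\kappa^2}{\alpha(1-\alpha)}\Big\}^r-1 .$$

**Theorem 1.** *Let Assumption 1 hold with fixed $\alpha>0$ and $\beta$, and allow the estimator a fixed number $r$ of replicates. For all sufficiently large $p$:*

*(i) every pattern satisfies $R(H)\ge c\min(1,k/p)$, where $c>0$ depends only on $\omega$;*

*(ii) every pattern with a vertex of degree at least $C\sqrt{\omega p}\,(\log p)^{3/2}$ satisfies $R(H)\ge1/20$.*

Part (ii) has a simple source. Inspecting $k$ pairs at one vertex can distinguish degree zero from degree of order $p/k$. An observed degree carries noise of order $\sqrt p$, which hides this difference when $k$ is much larger than $\sqrt p$. The proof uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999), to show that pooling all vertices does not help.

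## 4 Estimation of the densities of large subgraphs

### 4.1 Known error rates

Let $\widehat C_{H,\varphi}:\{0,1\}^{\mathcal E}\to[0,1]$ minimize the maximum over $A$ of the mean absolute error. It is the solution of a finite linear program.

**Theorem 2.** *Under Assumption 1, for every pattern $H$ and every $\varphi:\{0,1\}^k\to[0,1]$,*
$$\max_A\ \mathbb E\,|\widehat C_{H,\varphi}(Y)-C_{H,\varphi}(A)|\le\frac{C\log p}{\kappa}\sqrt{\frac{D(H)}p}\,.$$

Combining this with (1), and applying Theorem 1(ii) to a star, locates the threshold.

**Corollary 1.** *Fix $\alpha>0$ and $\beta$. Let $R_k$ be the largest value of $R(H)$ over patterns with at most $k$ edges. Then $R_k\to0$ if $k=o(\sqrt p/\log p)$, whereas $\liminf R_k\ge1/20$ if $k\ge C\sqrt{\omega p}\,(\log p)^{3/2}$.*

Thus, for a given number of pairs, stars are the first patterns to become intractable statistically, up to logarithmic factors. The early failure for cliques in Section 3.1 is the price of unbiasedness.

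**Remark 1.** For patterns of bounded degree, $D(H)=O(k)$. Theorems 1(i) and 2 then place the threshold between $p/(\log p)^2$ and $p$. For $H=K_v$ we have $D(H)\le v^3$, which gives the third row of the table.

**Remark 2.** Consider a randomized algorithm that makes $k$ nonadaptive queries to a randomly relabelled, error-free copy of $A$. Its acceptance probability is an average of quantities $C_{H,\varphi}(A)$. Averaging the corresponding estimators recovers this probability from $Y$ with error $O\{k\log p/(\kappa\sqrt p)\}$.

### 4.2 Unknown error rates

Let $\delta$ be the edge density of $A$. Theorem 3 of Chang, Kolaczyk and Yao (2022) states that if $\delta(1-\delta)\kappa^4$ is bounded away from zero, then three replicates yield estimators with
$$|\tilde\alpha-\alpha|+|\tilde\beta-\beta|=O_P(p^{-1}). \tag{2}$$

The estimator of Theorem 2 need not be smooth in the error rates, so we use Le Cam's device of discretizing a preliminary estimate. Flip each entry of $Y$ independently with probability $1/4$, obtaining $Y^\circ$. Let $\hat\theta$ be a point of $p^{-1}\mathbb Z^2$ nearest to $(1/4+\tilde\alpha/2,\ 1/4+\tilde\beta/2)$. Write $\widehat C^{\,\theta}_{H,\varphi}$ for the estimator of Theorem 2 designed for error rates $\theta$, and set it to zero if $\theta$ violates Assumption 1.

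**Proposition 1.** *Let Assumption 1 hold with fixed unknown $\alpha,\beta$. Along any sequence $(A,H,\varphi)$ for which (2) holds and $D(H)=o\{p/(\log p)^2\}$,*
$$\widehat C^{\,\hat\theta}_{H,\varphi}(Y^\circ)-C_{H,\varphi}(A)\to0\quad\text{in probability}.$$

### 4.3 Joint estimation of subgraph densities

The estimator of Theorem 2 is tailored to $\varphi$. In practice one would prefer to denoise once and then compute any statistic. A denoised graph, a matrix of edge probabilities and a posterior distribution each induce a probability distribution $\widehat Q$ on the graphs with vertex set $[v]$. Each then estimates $C_{K_v,\varphi}(A)$ by $\widehat Q\varphi=\sum_\tau\widehat Q(\tau)\varphi(\tau)$. All such procedures share a much smaller threshold.

For the positive direction, give $\widetilde Y$ a zero diagonal. Let $\widehat W$ minimize the operator norm $\|W-\widetilde Y\|$ over symmetric matrices $W$ with zero diagonal and entries in $[0,1]$. Draw a graph $\widehat A$ with independent edges having probabilities $\widehat W_e$.

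**Theorem 3.** *Let Assumption 1 hold.*

*(i) For every $2\le v\le p$,*
$$\max_A\ \mathbb E\sup_\varphi|C_{K_v,\varphi}(\widehat A)-C_{K_v,\varphi}(A)|\le\frac{Cv^2}{\kappa}\sqrt{\frac{2^v}p}\,.$$

*(ii) Let $\alpha,\beta>0$ be fixed and $v-\log_2p\to\infty$. For every sequence of estimators $\widehat Q$ whose values are probability distributions,*
$$\sup_\varphi\max_A\ \mathbb E\,|\widehat Q\varphi-C_{K_v,\varphi}(A)|\to1 .$$

In (ii), $\varphi$ is chosen before the noise is drawn. Suppose that $(1+\varepsilon)\log_2p\le v\le p^{1/3-\varepsilon}$. Then every statistic of $v$-vertex subgraphs is estimable, yet every denoising procedure makes almost the largest possible error on one of them.

## 5 Discussion

Constant edge noise permits the estimation of statistics involving almost $\sqrt p$ vertex pairs, for every network, and in general it permits little more. Neither unbiased estimation nor a general-purpose denoiser comes close to this range.

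The main open problem is the exponent for induced subgraphs, which lies in $[1/3,1/2]$. More generally, we do not know whether the two obstacles in Theorem 1 are the only ones, up to logarithmic factors. We do not claim that the bound of Theorem 2 is the optimal rate below the threshold. For fixed $H$, the moment estimator is more accurate.

Theorem 2 is also purely statistical, since its linear program has exponential size. The rank over $\mathbb F_2$ of a sampled submatrix is among the statistics covered, and detecting low rank under random flips is closely related to learning parity with noise. We therefore do not expect an efficient algorithm for every $\varphi$. It would be useful to identify broad classes for which one exists.

## Appendix

### Proof of Theorem 1

We use the following standard bound (Tsybakov, 2009, Theorem 2.15). Suppose the estimand is at most $z$ under one prior and at least $z+2s$ under another, each with probability at least $1-\epsilon$. If the two laws of the data are within total variation distance $\eta$, then the minimax mean absolute error is at least
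$$s(1-\eta-2\epsilon)/2. \tag{3}$$

Let $P_a$ be the law of the $r$ observations of one pair whose true value is $a$. Under $P_0$, the variable $\xi=dP_1/dP_0-1$ has mean zero and variance $\omega$.

Changing one entry of $A$ changes $C_{H,\varphi}(A)$ by at most $k/N$, which is the probability that this entry is inspected. Also, $R(H)$ cannot increase on passing to a subpattern, because $\varphi$ may ignore coordinates.

*Part (i).* By passing to a subpattern we may assume $k\le p$. Let $\varphi$ indicate that at least one coordinate equals 1. The first prior is concentrated on the empty graph, where the estimand is zero. Under the second, edges are independent with probability $x=\{2p\max(1,\sqrt\omega)\}^{-1}$.

The $\chi^2$-divergence between the laws of the data is $(1+\omega x^2)^N-1\le e^{1/8}-1$, so their total variation distance is at most $1/4$. Under the second prior the estimand has mean $\mu=1-(1-x)^k\ge kx/2$. By the Efron–Stein inequality its variance is at most $Nx(k/N)^2\le4\mu^2/(Nx)=o(\mu^2)$. Now apply (3) with $z=0$ and $s=\mu/4$.

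*Part (ii).* We may assume that $H$ is a star with $k$ leaves, where $C\sqrt{\omega p}(\log p)^{3/2}\le k\le p-1$. Let $\varphi$ indicate that all coordinates are zero. Split $[p]$ into $V_1$ and $V_2$, of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. Put
$$J=\lceil2\log_2p\rceil,\qquad b=41J^2/k .$$
Then $b\le1$ for large $p$.

Let $K$ be the number of leaves placed in $V_2$, given that the centre is placed in $V_1$. Define $g(x)=\mathbb E(1-x)^K$. The comparison of sampling with and without replacement (Hoeffding, 1963, Theorem 4) gives $g(x)\le(1-x/2)^k$. Hence $g(0)=1$ and $g(4/k)<1/4$.

No polynomial $\psi$ of degree at most $J$ is within $1/4$ of $g$ on $[0,b]$. Otherwise Markov's inequality for polynomials would give $|\psi'|\le(2J^2/b)(5/4)$ on that interval, and hence
$$\frac14\le\psi(0)-\psi(4/k)\le\frac{10J^2}{kb}=\frac{10}{41},$$
which is false. By the Hahn–Banach and Riesz theorems, there is a signed measure on $[0,b]$ of norm one that annihilates these polynomials and gives $g$ an integral of at least $1/4$. Doubling its positive and negative parts yields probability measures $\nu_1,\nu_0$ with equal moments up to order $J$ and
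$$\int g\,d\nu_1-\int g\,d\nu_0\ge1/2 .$$

Under prior $a\in\{0,1\}$, draw $x_i\sim\nu_a$ independently for $i\in V_1$. Join $i$ to each vertex of $V_2$ independently with probability $x_i$, and include no other edges.

A centre in $V_1$ contributes $\int g\,d\nu_a$ in expectation. The contribution of a centre in $V_2$ depends only on the mean of $\nu_a$, so it is the same under both priors. The prior means of the estimand therefore differ by at least $1/4-o(1)$. The rows indexed by $V_1$ are independent, and each degree has second moment at most $pb+p^2b^2$. By Efron–Stein, each prior variance is at most
$$Cp(k/N)^2(pb+p^2b^2)=O(J^4/p)=o(1).$$

The observations on $\{i\}\times V_2$ have density $\int\prod_{j\in V_2}(1+x\xi_j)\,d\nu_a(x)$ with respect to $P_0^{\otimes|V_2|}$. Products of distinct $\xi_j$ are orthogonal. The squared $L^2$ distance between the two densities is thus
$$\sum_{s>J}\binom{|V_2|}{s}\omega^s\Big\{\int x^s\,d(\nu_1-\nu_0)\Big\}^2\le\sum_{s>J}\Big(\frac{ep\omega b^2}{s}\Big)^s\le4^{-J},$$
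provided that $ep\omega b^2\le J/4$. This holds by the lower bound on $k$. Summing over $i\in V_1$, the two laws of the data are within total variation distance $p2^{-J}\le1/p$. Now (3) gives a lower bound of $1/16-o(1)$. $\square$

### A useful lemma

Fix any prior for $A$. Let $B$ be a function of $A$ taking at most $p+1$ values. Starting from $Y(0)=Y$, let each coordinate flip at the points of an independent unit-rate Poisson process, producing $Y(t)$ for $t\ge0$. We read this process backwards. For an integer $M$, put
$$X_n=Y(2-n/M),\qquad 0\le n\le M .$$
Let $\mathcal F_n$ be generated by $X_0,\dots,X_n$, and let $a_{e,n}=\mathbb E(A_e\mid\mathcal F_n)$.

Given a fixed set $\mathcal S\subseteq\mathcal E$ and $q\in(0,1/2]$, define side information as follows. The variable $B$ is revealed at time 0. For $e\in\mathcal S$, the value $A_e$ is revealed at the first time $n$, if any, at which $\min(a_{e,n},1-a_{e,n})\le q$. Let $Z_n$ list the values revealed at time $n$. Let $\mathcal G_n$ be generated by $\mathcal F_n$ and $Z_0,\dots,Z_n$.

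**Lemma 1.** *There is $M$, depending only on $p$, such that for all $\mathcal S$ and $q$,*
$$\frac1M\sum_{n=0}^{M-1}\sum_{e\in\mathcal E}\mathbb E\{\mathbb E(A_e\mid\mathcal G_n)-a_{e,n}\}^2\le\frac C{\kappa^2}\Big[\log(p+1)+|\mathcal S|\,q\{1+\log(1/q)\}\Big].$$

*Proof.* Write $\mathsf H$ for Shannon entropy and put $I_n=\mathsf H(X_{n+1}\mid\mathcal F_n)-\mathsf H(X_{n+1}\mid\mathcal G_n)$. The sum of the $I_n$ is a directed information in the sense of Massey (1990). We bound it from both sides.

For the upper bound, expand both sides of
$$\mathsf H(Z_0,X_1,Z_1,\dots,Z_{M-1},X_M\mid\mathcal F_0)\ge\mathsf H(X_1,\dots,X_M\mid\mathcal F_0)$$
by the chain rule. Since conditioning reduces entropy, this gives $\sum_nI_n\le\sum_n\mathsf H(Z_n\mid\mathcal F_n)$.

The set of pairs revealed at time $n$ is $\mathcal F_n$-measurable. Each pair is revealed at most once, and its conditional entropy at that time is at most $q\{1+\log(1/q)\}$. By subadditivity,
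$$\sum_{n=0}^{M-1}I_n\le\log(p+1)+|\mathcal S|\,q\{1+\log(1/q)\}. \tag{4}$$

For the lower bound, fix $n$ and put $t=2-n/M\in[1,2]$ and $h=1/M$. For $a\in\{0,1\}$ let
$$y(a)=\mathbb P\{Y_e(t)=1\mid A_e=a\}=\tfrac12+\exp(-2t)\,(\alpha+\kappa a-\tfrac12).$$
Then $y(a)\in[2/5,3/5]$ and $y(1)-y(0)\ge\kappa\exp(-4)$. Define $\rho_e(a)=y(a)/\{1-y(a)\}$ if the $e$-th coordinate of $X_n$ is 0, and let $\rho_e(a)$ be the reciprocal otherwise. In both cases
$$\rho_e(a)\in[2/3,3/2],\qquad|\rho_e(1)-\rho_e(0)|\ge\kappa\exp(-4). \tag{5}$$

Let $F_e$ be the event that $X_{n+1}$ differs from $X_n$ at $e$ and nowhere else. Given $A$, the coordinates of $Y(\cdot)$ are independent Markov chains. Bayes' formula gives
$$\mathbb P(F_e\mid A,\mathcal F_n)=h\rho_e(A_e)+O(h^2),$$
where, here and below, the implied constant depends only on $p$. The side information up to time $n$ is determined by $A$ and $\mathcal F_n$. We may therefore average this identity conditionally on either $\mathcal G_n$ or $\mathcal F_n$.

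Now $I_n$ is the expected Kullback–Leibler divergence between the laws of $X_{n+1}$ given $\mathcal G_n$ and given $\mathcal F_n$. Use $\mathrm{KL}(P\|Q)\ge\sum_x\{\sqrt{P(x)}-\sqrt{Q(x)}\}^2$ and keep only the outcomes $F_e$. With (5), this yields
$$\begin{aligned}I_n&\ge h\sum_e\mathbb E\Big[\sqrt{\mathbb E\{\rho_e(A_e)\mid\mathcal G_n\}}-\sqrt{\mathbb E\{\rho_e(A_e)\mid\mathcal F_n\}}\Big]^2-O(h^2)\\&\ge\frac{h\kappa^2\exp(-8)}6\sum_e\mathbb E\{\mathbb E(A_e\mid\mathcal G_n)-a_{e,n}\}^2-O(h^2).\end{aligned}$$
Sum over $n$ and choose $M$ so large that the total remainder $O(1/M)$ is at most 1. Comparison with (4) completes the proof. $\square$

### Proof of Theorem 2

The risk is at most 1, so we may assume $D(H)\le p/2$. Then $v\le p/2$ and $k\le p/2$.

The set of $[0,1]$-valued estimators is compact and convex. The Bayes risk is convex and continuous in the estimator, and linear in the prior. By the minimax theorem, it suffices to exhibit for each prior an estimator whose Bayes risk satisfies the stated bound.

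Fix a prior. Put $U=C_{H,\varphi}(A)$ and $B=\lfloor pU\rfloor/p$, and adopt the notation of Lemma 1. Take $\sigma$ independent of all other variables.

*Step 1: reduction to approximate independence.* Let $\bar a_{e,n}$ be the point of $[1/p,1-1/p]$ nearest to $a_{e,n}$, and put $u_{e,n}=\min(\bar a_{e,n},1-\bar a_{e,n})$. Let $Q_n$ be the conditional law of $A[\sigma]$ given $(\mathcal F_n,B,\sigma)$. Let $Q_n^0$ be the product of the Bernoulli laws with means $\bar a_{\sigma(f),n}$, $f\in E(H)$. Define
$$\widehat U_n=\mathbb E_\sigma\,Q_n^0\varphi,\qquad\Lambda_n=\mathbb E\,\mathrm{KL}(Q_n\|Q_n^0).$$
The variable $\widehat U_n$ is $\mathcal F_n$-measurable.

We have $\mathbb E_\sigma Q_n\varphi=\mathbb E(U\mid\mathcal F_n,B)$. Both this variable and $U$ lie in $[B,B+1/p]$. By the inequalities of Pinsker and Jensen,
$$\mathbb E|\widehat U_n-U|\le p^{-1}+\sqrt{\Lambda_n/2}. \tag{6}$$
Given $Y$, the variable $\widehat U_n$ is independent of $A$. By Jensen's inequality, (6) therefore also holds for the estimator $\mathbb E(\widehat U_n\mid Y)$. It remains to prove
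$$\frac1M\sum_{n=0}^{M-1}\Lambda_n\le\frac{C(\log p)^2D(H)}{\kappa^2p}. \tag{7}$$

*Step 2: ordering the pairs by uncertainty.* Order the edges $f$ of $H$ by increasing $u_{\sigma(f),n}$, breaking ties by a fixed rule. This order is determined by $(\mathcal F_n,\sigma)$. Let $m_{f,n}$ be the conditional mean of $A_{\sigma(f)}$ given $\mathcal F_n$, $B$, $\sigma$ and the values $A_{\sigma(f')}$ for all $f'$ preceding $f$.

The divergence between Bernoulli laws with means $m$ and $x$ is at most $(m-x)^2/\{x(1-x)\}$. Also $|\bar a_{e,n}-a_{e,n}|\le1/p\le u_{e,n}$. The chain rule for divergence therefore gives
$$\Lambda_n\le\frac{4k}p+4\sum_{f\in E(H)}\mathbb E\,\frac{(m_{f,n}-a_{\sigma(f),n})^2}{u_{\sigma(f),n}}. \tag{8}$$

*Step 3: one edge at one level of uncertainty.* Fix $f=\{i,j\}$ and an integer $1\le\ell\le\log_2p$. Let
$$\Omega_{\ell,n}=\{2^{-\ell-1}<u_{\sigma(f),n}\le2^{-\ell}\}.$$
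For each $n$, these events partition the sample space as $\ell$ varies.

Condition on the restriction $\sigma'$ of $\sigma$ to $[v]\setminus\{i,j\}$. Let $\mathcal S$ consist of

- the pairs $\sigma'(f')$, for edges $f'$ of $H$ disjoint from $f$;
- all pairs containing $\sigma'(w)$, for vertices $w\notin\{i,j\}$ adjacent in $H$ to $i$ or $j$.

This set depends only on $f$ and $\sigma'$. It contains $\sigma(f')$ for every $f'\ne f$, wherever $i$ and $j$ are placed. Its size satisfies
$$|\mathcal S|\le k+(d_i+d_j-2)p\le(d_i+d_j)p .$$
Form $\mathcal G_n$ from this $\mathcal S$ and $q=2^{-\ell}$.

Now fix all of $\sigma$ and write $e=\sigma(f)$. Then $\Omega_{\ell,n}\in\mathcal F_n$. On this event, every $f'$ preceding $f$ has
$$\min(a_{\sigma(f'),n},\,1-a_{\sigma(f'),n})\le u_{\sigma(f'),n}\le q,$$
so $A_{\sigma(f')}$ has been revealed by time $n$. Thus, on $\Omega_{\ell,n}$, the information defining $m_{f,n}$ is contained in $\mathcal G_n$. The conditional Jensen inequality gives, for this fixed $\sigma$,
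$$\mathbb E\big[\mathbf 1_{\Omega_{\ell,n}}(m_{f,n}-a_{e,n})^2\big]\le\mathbb E\{\mathbb E(A_e\mid\mathcal G_n)-a_{e,n}\}^2 .$$

Given $\sigma'$, each pair equals $\sigma(f)$ with probability at most $\binom{p-v+2}2^{-1}\le8/p^2$. Average over $\sigma(f)$ and $n$, apply Lemma 1, and then average over $\sigma'$. Since $1/u_{\sigma(f),n}\le2^{\ell+1}$ on $\Omega_{\ell,n}$, we obtain
$$\frac1M\sum_n\mathbb E\Big[\mathbf 1_{\Omega_{\ell,n}}\frac{(m_{f,n}-a_{\sigma(f),n})^2}{u_{\sigma(f),n}}\Big]\le\frac C{\kappa^2p^2}\big\{2^\ell\log(p+1)+\ell(d_i+d_j)p\big\}.$$
In the second term, the factor $2^\ell$ has been cancelled by the factor $q$ in Lemma 1. This cancellation is the purpose of the ordering.

*Step 4: summation.* Summing over $\ell\le\log_2p$ gives at most $C(d_i+d_j)(\log p)^2/(\kappa^2p)$. Summing over $f$ and using (1) and (8) proves (7). Finally, apply (6) with an $n$ that minimizes $\Lambda_n$. $\square$

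### Proof of Proposition 1

The network $Y^\circ$ satisfies Assumption 1 with error rates $\theta^\circ=(1/4+\alpha/2,\ 1/4+\beta/2)\in[1/4,3/4]^2$, and with $\kappa/2$ in place of $\kappa$. Fix $L>0$. Let $\Theta_L$ be the set of grid points within $L/p$ of $\theta^\circ$ in each coordinate. It has at most $(2L+1)^2$ elements.

Let $P_\theta$ be the law of a noisy copy of $A$ with error rates $\theta$. For large $p$ and $\theta\in\Theta_L$,
$$\int(dP_{\theta^\circ}/dP_\theta)^2\,dP_\theta\le(1+CL^2/p^2)^N\le\exp(CL^2).$$
Fix $\epsilon>0$ and let $F_\theta=\{y:|\widehat C^{\,\theta}_{H,\varphi}(y)-C_{H,\varphi}(A)|>\epsilon\}$. Theorem 2 gives $P_\theta(F_\theta)\to0$ uniformly on $\Theta_L$. By the Cauchy–Schwarz inequality, the same holds for $P_{\theta^\circ}(F_\theta)$.

The probability of an error exceeding $\epsilon$ is at most
$$\mathbb P(\hat\theta\notin\Theta_L)+\sum_{\theta\in\Theta_L}P_{\theta^\circ}(F_\theta).$$
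Let $p\to\infty$ and then $L\to\infty$, using (2). $\square$

### Proof of Theorem 3

*Part (i).* We may assume $v\le p/2$, since otherwise the bound is trivial. A symmetric $p\times p$ matrix with independent centred entries bounded by 1 has expected operator norm at most $C\sqrt p$ (Vershynin, 2018, Corollary 4.4.8). Since $A$ is feasible in the definition of $\widehat W$,
$$\mathbb E\|\widehat A-A\|\le2\,\mathbb E\|\widetilde Y-A\|+\mathbb E\|\widehat A-\widehat W\|\le C\sqrt p/\kappa. \tag{9}$$

As in the usual counting lemma (Lovász, 2012, Chapter 10), replace $A$ by $\widehat A$ on one edge $\{i,j\}$ of $K_v$ at a time. Fix $\sigma$ outside $\{i,j\}$ and put $p'=p-v+2$. The change in the conditional mean of $\varphi$ has the form
$$\frac1{p'(p'-1)}\sum_{x,y}(\widehat A-A)_{xy}T_{xy},\qquad|T_{xy}|\le1,$$
where $x,y$ range over the $p'$ unused vertices. Here $T_{xy}$ is the difference between the values of $\varphi$ with coordinate $\{i,j\}$ set to 1 and to 0.

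The entry $T_{xy}$ depends on $x$ only through $v-2$ binary values. Hence $T$ has rank at most $2^{v-2}$, and its nuclear norm is at most $2^{v/2-1}p'$. The change is therefore at most $2^{v/2}\|\widehat A-A\|/p$ in absolute value, uniformly in $\varphi$. Sum over the edges of $K_v$ and use (9).

*Part (ii).* We construct a network in which a few sampled vertices can be identified from their links to the others. Identification through a rigid reference graph is a familiar device in property testing; see Goldreich and Wigderson (2021).

By taking a marginal of $\widehat Q$, we may assume $v\le2\log_2p$. Put
$$\lambda=\lfloor(v-\log_2p)/10\rfloor\to\infty,\qquad m=\lfloor\lambda p/v\rfloor .$$
Give each of $m$ vertices its own *special* type. Divide the remaining vertices as evenly as possible among $v^3$ *ordinary* types. Let $\Gamma$ be a graph on the types whose edge indicators are independent fair bits. Join two vertices in $A$ when their types are adjacent in $\Gamma$. Write $\Gamma^\circ$ for the entries of $\Gamma$ that involve at least one ordinary type.

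Call a sequence $t=(t_1,\dots,t_v)$ of types *regular* if its entries are distinct and the number of special entries lies in $[\lambda/2,2\lambda]$. The type sequence of $\sigma$ is regular with probability $1-o(1)$. Indeed, a repeated type has probability $O(1/v)$, and the number of special entries has mean $\lambda-o(1)$ and variance at most $\lambda$.

For regular $t\ne t'$, let $O$ be the set of positions at which both are ordinary, so that $|O|\ge v-4\lambda$. Call $t$ and $t'$ *confusable* if
$$\Gamma_{t_it_j}=\Gamma_{t'_it'_j}\quad\text{for all }j\in O\text{ and }i\ne j. \tag{10}$$
A regular sequence is *rigid* if no other regular sequence is confusable with it. Rigidity depends only on $\Gamma^\circ$.

We claim that each regular $t$ is rigid with probability $1-o(1)$, uniformly in $t$. Given $t'$, let $S_1$ be the set of positions at which $t'$ has a special type that does not occur in $t$. Let $S_2$ contain the other positions at which $t$ and $t'$ differ. Write $s_1,s_2$ for their sizes. There are at most $(vm)^{s_1}\{v(v^3+v)\}^{s_2}$ sequences $t'$ with these sizes.

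Regard (10) as a linear system over $\mathbb F_2$. The equations with $i\in S_2$ include at least $s_2(|O|-2)/2$ nontrivial ones, indexed by distinct unordered pairs of positions. This is because, for each such $i$, at most one $j$ has $\{t_i,t_j\}=\{t'_i,t'_j\}$. Each entry of $\Gamma$ occurs in at most two of these equations. They therefore form paths and cycles, and their rank is at least half their number.

Each of the $s_1|O|$ equations with $i\in S_1$ contains an entry $\Gamma_{t'_it'_j}$ that occurs in no other equation. Consequently (10) has probability at most $2^{-s_1|O|-s_2(|O|-2)/4}$. By the union bound,
$$\mathbb P(t\text{ is not rigid})\le\sum_{(s_1,s_2)\ne(0,0)}\big(vm\,2^{4\lambda-v}\big)^{s_1}\big\{v(v^3+v)\,2^{-(v-4\lambda-2)/4}\big\}^{s_2}.$$
The first base is at most $\lambda2^{-6\lambda}$. The second tends to zero because $4\lambda\le2v/5$. This proves the claim.

We can thus fix $\Gamma^\circ$ so that the type sequence of $\sigma$ is rigid with probability $1-o(1)$. Keep the entries between special types random; this defines a prior on $A$. Let
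$$\mathcal T(A)=\{(\Gamma_{t_it_j})_{i<j}:t\text{ is rigid}\},$$
and let $\varphi_A$ be the indicator of this set. Then $C_{K_v,\varphi_A}(A)\ge1-o(1)$, uniformly over the support of the prior.

Fix a graph $\tau$ on $[v]$. At most one rigid $t$ satisfies $\Gamma_{t_it_j}=\tau_{ij}$ for all $i,j$ such that $t_i$ and $t_j$ are not both special, since two such sequences would be confusable. For $\tau$ to belong to $\mathcal T(A)$, the entries between the special types of this $t$ must also take prescribed values. There are at least $\lambda(\lambda-2)/8$ such entries.

Each of these entries corresponds to a single pair of vertices. Given $Y$, they are independent. Because $\alpha,\beta>0$, each takes either value with posterior probability at most some $\varrho=\varrho(\alpha,\beta)<1$. Hence
$$\mathbb E\,\widehat Q\varphi_A=\mathbb E\sum_\tau\widehat Q(\tau)\,\mathbb P\{\tau\in\mathcal T(A)\mid Y\}\le\varrho^{\lambda(\lambda-2)/8}\to0 .$$
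Some fixed $A$ in the support of the prior therefore has $\mathbb E\,\widehat Q\varphi_A=o(1)$. This network and $\varphi=\varphi_A$ prove (ii). $\square$

## References

Balachandran, P., Airoldi, E. and Kolaczyk, E. D. (2013). Inference of network summary statistics through network denoising. arXiv:1310.0423.

Balachandran, P., Kolaczyk, E. D. and Viles, W. (2017). On the propagation of low-rate measurement error to subgraph counts in large networks. *Journal of Machine Learning Research* 18.

Chang, J., Kolaczyk, E. D. and Yao, Q. (2022). Estimation of subgraph densities in noisy networks. *Journal of the American Statistical Association* 117. arXiv:1803.02488.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Annals of Statistics* 43.

Chen, X. and Peng, P. (2026). The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038.

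Eden, T., Liu, Q. C., Raskhodnikova, S. and Smith, A. (2023). Triangle counting with local edge differential privacy. *ICALP*.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory* 68.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* 176.

Goldreich, O. and Wigderson, A. (2021). Robustly self-ordered graphs: constructions and applications to property testing. arXiv:2112.00673.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Lovász, L. (2012). *Large Networks and Graph Limits*. American Mathematical Society.

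MacDonald, P. W. and Kolaczyk, E. D. (2026). Inference for subgraph densities in noisy dynamic networks. arXiv:2608.05407.

Massey, J. L. (1990). Causality, feedback and directed information. *International Symposium on Information Theory and Its Applications*.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Suppakitpaisarn, V., Ponnoprat, D., Hirankarn, N. and Hillebrand, Q. (2025). Counting graphlets of size $k$ under local differential privacy. *AISTATS*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
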